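# Word Equations beyond the Reach of Regular Constraints, Lengths, and Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a dish does not come together, one is tempted to keep adding ingredients. String solvers follow the same instinct. Refinement of regular constraints may diverge on unsatisfiable word equations, so it is mixed with equation splitting, length arithmetic, Parikh images, and collections of lemmas. We prove that first-order deduction from these ingredients is incomplete: it cannot refute the unsatisfiable equation $x\,a\,y\,b\,z\,c\,w=w\,a\,z\,c\,y\,b\,x$. No finite collection of quantifier-free lemmas makes it complete. For every even $d\ge4$, we give an unsatisfiable equation with $d$ variables over two letters that stays irrefutable when *all* valid quantifier-free lemmas with fewer than $d$ string variables are added. The proof solves the equation in a monoid of infinite words built from an interval exchange. Inductive arguments, such as loop detection, lie outside the calculus.

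## 1 Introduction

Word equations are at the core of string solving. Their satisfiability is decidable [7,8], but the general algorithms have resisted efficient implementation. Solvers use simpler reasoning instead. They split equations [4,5], propagate regular constraints [1,3], compare lengths [2,4], count letters and patterns [6], and apply simplification lemmas. It is natural to ask whether enough of this reasoning adds up to a decision procedure.

The stabilisation algorithm of Blahoudek et al. [1] makes the question concrete. It refines the languages of the variables until they fit the equations. It is complete for chain-free constraints, and its shortest-word variant is complete for all satisfiable ones. What remains is refutation. The authors illustrate divergence with $xa=x\land x\in a^+$ and point out that length heuristics handle many such examples. Hague et al. [3] later proved that regular propagation stays incomplete when case splits and Nielsen's transformation are added. Their calculus has neither lengths nor counting.

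In this work, we show that adding lengths, counting, and lemmas does not close the gap. We study *refutations of width $k$*. These are first-order derivations from the usual splitting rules and from all valid quantifier-free lemmas with at most $k$ string variables. A lemma may have any size. It may combine equations, disequations, regular constraints, lengths, and Parikh images of runs of arbitrary deterministic automata. It may be instantiated with any terms, and a derivation may introduce any number of variables. Width 2 already covers stabilisation together with case splits, Nielsen steps, and length and Parikh checks of the whole system. We prove the following.

1. The unsatisfiable equation
$$x\,a\,y\,b\,z\,c\,w\;=\;w\,a\,z\,c\,y\,b\,x, \tag{1}$$
with variables $x,y,z,w$ and letters $a,b,c$, has no refutation of width 3. For every even $d\ge4$, there is an unsatisfiable equation with $d$ variables over two letters that needs width exactly $d$ (Theorem 2). This is the worst possible, since at width $d$ its negation is itself a lemma.
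2. The reason is general. Consider an *exchange equation*, in which the right side lists the variables of the left side in a different order (Section 4.2). If it is solvable in a free group, then its refutation width is at least the rank of its permutation (Theorem 1).
3. For every $k\ge2$, every equation with regular constraints has an equisatisfiable padded version on which width $k$ achieves no more than one counting check (Theorem 3).

The hard equations in item 1 are quadratic, so Nielsen's algorithm *with loop detection* refutes them (see [13]). Loop detection is an induction on the length of a solution, which our calculus does not contain. The results show that a complete solver needs something beyond the calculus, such as induction or lemmas of unbounded width.

## 2 Overview

We explain the argument on equation (1).

*It has no solution.* Write a word $u$ above its reversal $u^R$, and let $\Delta(u)$ be the number of columns $\binom ab$ minus the number of columns $\binom ba$. By symmetry, $\Delta(u)=0$ for every $u$. Suppose that both sides of (1) spell $u$. Read $u$ from the left side and $u^R$ from the right side:
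$$\begin{array}{lccccccc}u=&x&a&y&b&z&c&w\\ u^R=&x^R&b&y^R&c&z^R&a&w^R\end{array}$$
Then $\Delta(u)=\Delta(x)+\Delta(y)+\Delta(z)+\Delta(w)+1$, that is, $0=1$.

*Automata do not notice.* In the free group, (1) has the solution $x=w=1$, $y=b^{-1}$, $z=c^{-1}$. For a fixed automaton, suitably padded words act as elements of a group, even when transitions are counted. Long ordinary words can therefore imitate the group solution.

*Splitting does not notice.* The two sides cut one interval into the same pieces, arranged in different orders. This defines an interval exchange, and a solution must carry the same letter along each orbit. With integer lengths, some orbit connects two different letters. We give the variables infinite lengths with rationally independent ratios. Then no orbit connects two constants, and the equation has an exact solution in infinite words.

*Lemmas do not notice.* The lengths of three words span a rational vector space of dimension at most three, whereas the translations of the exchange span dimension four. Every orbit drifts away from the smaller space. Hence any three words can be cut into finitely many pieces in which all equations between them hold literally. Replacing the pieces by ordinary words turns an infinite counterexample to a lemma into a finite one.

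## 3 Preliminaries

*Sets and strings.* We fix a finite alphabet $\Sigma$ with at least two letters. A *term* is a word over $\Sigma$ and the string variables. A *word equation* is an equality of terms.

*Automata.* An *automaton* $\mathcal A$ is a complete deterministic transition system with a finite state set $Q$. We identify its transitions with $Q\times\Sigma$. The *profile* of a word $u$ is $[u]=(\sigma_u,\kappa_u)$. Here $q\sigma_u$ is the state reached from $q$, and $\kappa_u(q)\in\mathbb Z^{Q\times\Sigma}$ counts the transitions of that run. Profiles multiply by
$$(\sigma,\kappa)(\sigma',\kappa')=\bigl(\sigma\sigma',\ q\mapsto\kappa(q)+\kappa'(q\sigma)\bigr).$$
For an abelian group $G\supseteq\mathbb Z$, let $\mathcal P(G)$ be the monoid of all such pairs with counts in $G$ for which the sum of the entries of $\kappa(q)$ does not depend on $q$. This sum is the *length* $|\cdot|$ of the pair, and it is additive. By Parikh's theorem [12], for each $\sigma$ a Presburger formula defines the $\kappa$ for which $(\sigma,\kappa)$ is the profile of a word. A pair that satisfies this formula is *realisable*.

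*String constraints.* A *constraint* is a Boolean combination of word equations, memberships $t\in K$ of terms in regular languages, and Presburger formulas. The arguments of the Presburger formulas are integer variables, lengths $|t|$, and entries of $\kappa_t(q)$ for arbitrary automata. There are no quantifiers over strings. A *lemma* is the universal closure of a constraint that is valid over $\Sigma^*$ and $\mathbb Z$. Its *width* is its number of string variables.

*Infinite words.* Let $\Lambda=\mathbb R\times\mathbb Z$, ordered lexicographically, with $\mathbb Z$ identified with $\{0\}\times\mathbb Z$. It is a model of Presburger arithmetic, so a Presburger sentence holds in $\Lambda$ iff it holds in $\mathbb Z$. We call this *transfer*. We write $\operatorname{re}p$ for the real coordinate of $p\in\Lambda$. The *galaxy* $r$ is the set $\{r\}\times\mathbb Z$.

A *segment* is an interval $[p,q)\subseteq\Lambda$. A *$\Lambda$-word* of length $\ell\ge0$ is a map $[0,\ell)\to\Sigma$. It is *infinite* if $\operatorname{re}\ell>0$, and otherwise it is an ordinary word. Concatenation and factors are defined as usual.

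## 4 Refutations of Bounded Width

### 4.1 The Calculus

For $k\ge2$, let $\mathrm{Ax}_k$ consist of the universal closures of the following formulas.

- **(A1)** $(xy)z=x(yz)$.
- **(A2)** $0\le n\le|x|\ \to\ \exists y,z\,(x=yz\land|y|=n)$.
- **(A3)** $xy=x'y'\land|x|\le|x'|\ \to\ \exists z\,(x'=xz\land y=zy')$.
- **(A4)** $x\in KK'\ \to\ \exists y,z\,(x=yz\land y\in K\land z\in K')$, for regular $K,K'$.
- **(A5)** $x\ne y\land|x|=|y|\ \to\ \bigvee_{a\ne b}\exists z,x',y'\,(x=zax'\land y=zby')$.
- **(A6)** All lemmas of width at most $k$.
- **(A7)** All formulas $S(x_1,\dots,x_k)\to\exists\bar y\,S'(x_1,\dots,x_k,\bar y)$ that are valid over every finite alphabet containing $\Sigma$. Here $S$ is a Boolean combination of word equations and $S'$ is a negation-free one.

For $k\ge3$, (A7) includes the conjugacy lemma, which derives $x=uv$ and $y=vu$ from $xz=zy$. The set $\mathrm{Ax}_k$ is not required to be computable.

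A *refutation of width $k$* of a constraint $\Phi$ is a derivation of a contradiction from $\mathrm{Ax}_k$ and the existential closure of $\Phi$, in first-order logic with equality.

**Proposition 1.** *$\mathrm{Ax}_2$ proves every lemma without word equations, whatever its width.*

*Proof.* Let $\mathcal A$ be the disjoint union of the automata in the lemma and of automata for its languages. Lemmas of width 1 state that each string lies in exactly one of the regular classes $\{u:\sigma_u=\sigma\}$, that its profile is realisable, and that the profile determines its memberships and length. Lemmas of width at most 2 give the profiles of constants and the multiplication rule. After a case split on the classes of the variables, each case is a true Presburger sentence, which has width 0. ∎

Consider a refinement step of [1] for an inclusion $s\subseteq t$. It replaces a language assignment $\mathsf{Lang}$ by a finite set of assignments $\mathsf{Lang}'$ such that
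$$\bigwedge_x x\in\mathsf{Lang}(x)\ \land\ s\in\mathsf{Lang}(t)\quad\to\quad\bigvee_{\mathsf{Lang}'}\bigwedge_x x\in\mathsf{Lang}'(x).$$
This lemma has no equations, and its premise $s\in\mathsf{Lang}(t)$ follows from $s=t$. So every run that returns UNSAT yields a refutation of width 2, whatever automata and order of steps it uses. In particular, width 2 is complete for chain-free systems of equations and regular constraints.

The same argument covers forward and backward propagation through concatenation [3], and every check that the lengths or profiles of the sides of the equations cannot match. Case splits belong to the logic. Cancellation and Nielsen steps follow from (A3) and length arithmetic.

### 4.2 Lower Bounds

An *exchange equation* has the form
$$x_1u_1x_2\cdots u_{d-1}x_d\;=\;x_{\pi(1)}v_1x_{\pi(2)}\cdots v_{d-1}x_{\pi(d)}. \tag{2}$$
Here the $d\ge2$ variables are distinct, $u_j,v_j\in\Sigma^*$, and the permutation $\pi$ is *irreducible*: it preserves no set $\{1,\dots,j\}$ with $0<j<d$.

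Let $\Omega_{ij}=1$ if $x_j$ follows $x_i$ on the left and precedes it on the right, $\Omega_{ij}=-1$ in the opposite case, and $\Omega_{ij}=0$ otherwise. The *rank* of (2) is the rank of $\Omega$. The equation is *group-solvable* if it has a solution in the free group that has one generator for each distinct nonempty word among the $u_j$ and $v_j$.

**Theorem 1.** *Let $k\ge2$. A group-solvable exchange equation of rank greater than $k$ has no refutation of width $k$.*

The proof is in Section 5.

**Theorem 2.** *For every alphabet with at least two letters and every even $d\ge4$, there is an unsatisfiable exchange equation with $d$ variables whose least refutation width is $d$. If the alphabet contains $a,b,c$, then (1) is such an equation for $d=4$.*

*Proof.* Consider
$$x_1\,a\,x_2\,b\,x_3\,c\,x_4\,(a\,x_5)\cdots(a\,x_d)\;=\;(x_d\,a)\cdots(x_5\,a)\,x_4\,a\,x_3\,c\,x_2\,b\,x_1 .$$
It is unsatisfiable by the argument of Section 2, since the extra constants give only columns $\binom aa$. A group solution is $x_2=b^{-1}$, $x_3=c^{-1}$, and $x_i=1$ otherwise.

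We have $\Omega_{ij}=\operatorname{sign}(j-i)$. If $\Omega v=0$, then subtracting consecutive rows gives $v_{i+1}=-v_i$. As $d$ is even, the first row then gives $v_2=0$. The rank is therefore $d$, and Theorem 1 excludes width $d-1$. Width $d$ suffices by (A6).

For two letters, replace $a,b,c$ by $010$, $0110$, $01110$. Rank and group-solvability do not change. Given a solution, replace the maximal runs $1$, $11$, $111$ by $a,b,c$ and erase everything else. No run of ones crosses the border of a variable, so this would solve the original equation. ∎

**Corollary 1.** *For no $k$ does $\mathrm{Ax}_k$, extended by finitely many lemmas, refute all unsatisfiable word equations.*

The next theorem shows that splitting and lemmas can be neutralised on every input. Let $\Phi$ be $s=t\land\bigwedge_y y\in K_y$, where $y$ ranges over the variables of $s=t$ and each $K_y\subseteq\Sigma^*$ is regular. Take a new letter $\#$ and new variables $x_i$. Obtain $\Phi_d$ by replacing $s=t$ with
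$$x_1\#s\#x_2\#x_3\#\cdots\#x_d\;=\;x_d\#\cdots\#x_3\#x_2\#t\#x_1 .$$

**Theorem 3.** *Let $d$ be even and $2\le k<d$. Then $\Phi_d$ is satisfiable iff $\Phi$ is. Moreover, $\Phi_d$ has a refutation of width $k$ iff there is an automaton for which no assignment satisfying the regular constraints gives $s$ and $t$ the same profile.*

The proof is in Appendix D.

## 5 A Model of Infinite Words

A refutation mentions finitely many languages and automata. We fix an automaton $\mathcal A$ that contains, as disjoint components, all these automata and an automaton for each of the languages. We say that $\mathcal A$ *covers* the formulas that mention only these. It suffices to solve the equation in a model of the covered axioms.

### 5.1 A Group of Profiles

**Lemma 1.** *There are a nonempty word $e$, a subsemigroup $\Gamma\subseteq\mathcal P(\mathbb Z)$ that is a group with identity $\iota=(\sigma_e,\rho)$, and a central element $\zeta\in\Gamma$ with the following properties, where $D=e\Sigma^*\cap\Sigma^*e$.*

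1. *$[D]\subseteq\Gamma$, and $\bar u:=\iota[u]\iota\in\Gamma$ for every $u\in\Sigma^*$.*
2. *For every $\gamma\in\Gamma$, we have $\gamma\zeta^n\in[D]$ for all large $n$.*
3. *$\zeta^n=(\sigma_e,\rho+n(\kappa_\zeta-\rho))$ for all $n\in\mathbb Z$.*

The proof is in Appendix A. Note that $|\iota|=0$ and $|\zeta|>0$.

We use the formula in item 3 to define $\zeta^n$ for all $n\in\Lambda$. By transfer, $\tilde\Gamma=\Gamma\zeta^\Lambda\subseteq\mathcal P(\Lambda)$ is a group in which $\zeta^\Lambda$ is central. By item 2 and transfer, every element of $\tilde\Gamma$ whose length has positive real part is realisable. The state maps of the elements of $\tilde\Gamma$ form the finite group $\{\sigma_g:g\in D\}$. Let $m$ be its order.

**Theorem 4.** *Suppose that (2) has rank greater than $k\ge2$ and has a solution in $\Gamma$ when each constant $u$ is read as $\bar u$. Then (2) has a solution in a model of all axioms of $\mathrm{Ax}_k$ covered by $\mathcal A$. In this model, ordinary words have their usual profiles.*

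Theorem 1 follows, because a solution in the free group maps to a solution in $\Gamma$. The rest of the section proves Theorem 4.

### 5.2 Solving the Equation along an Interval Exchange

Positive reals $\lambda_1,\dots,\lambda_d$ with sum $\lambda$ define a bijection $T$ of $[0,\lambda)$. It cuts the interval into pieces of these lengths and rearranges them in the order $\pi(1),\dots,\pi(d)$. The $i$-th piece moves by $\omega_i=\sum_j\Omega_{ij}\lambda_j$. For $0<j<d$, the break points before and after the rearrangement are
$$\alpha_j=\lambda_1+\dots+\lambda_j,\qquad\beta_j=\lambda_{\pi(1)}+\dots+\lambda_{\pi(j)}.$$
We use two classical results for irreducible $\pi$.

- If the $\lambda_i$ are linearly independent over $\mathbb Q$, then $T$ is minimal, and $T^n(\beta_j)\ne\alpha_i$ for all $i,j$ and $n\ge0$ (Keane [9]).
- For almost all $(\lambda_i)$, the map $T$ is uniquely ergodic (Masur [10], Veech [11]). The frequency of visits of an orbit to the $i$-th piece then tends to $\lambda_i/\lambda$, uniformly in the starting point.

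We fix rationally independent $\lambda_i$ for which $T$ is uniquely ergodic.

**Lemma 2 (Drift).** *Let $V\subseteq\mathbb R$ be a $\mathbb Q$-subspace of dimension at most $k$. There is $n_0$ such that $T^n(r)-r\notin V$ for all $r$ and all $|n|>n_0$.*

*Proof.* The $\omega_i$ span a space of dimension $\operatorname{rank}\Omega>k$. Hence some $\mathbb Q$-linear map $f:\mathbb R\to\mathbb Q$ vanishes on $V$ but not on all $\omega_i$. The quotient $f(T^n(r)-r)/n$ tends uniformly to $\sum_if(\omega_i)\lambda_i/\lambda$. This limit is nonzero, since the $\lambda_i$ are independent. ∎

Draw an edge from $r$ to $T(r)$ for every $r\in(0,\lambda)$ other than the $\alpha_j$. We call the components of this graph *leaves*. By Keane's theorem, each leaf is an infinite path. One leaf ends at each $\alpha_j$, another starts at each $\beta_j$, and all others are two-sided.

*Lengths.* Let $(\xi_i)$ be the solution in $\Gamma$, and put $X_i=\xi_i\zeta^{(\lambda_i/|\zeta|,\,0)}$. Then $\operatorname{re}|X_i|=\lambda_i$. The $X_i$ also solve (2), because the new factors are central and occur once on each side. Let $Z$ be the common value of the sides. Let $P_i$ and $P'_i$ be the products of the factors before $X_i$ on the left and on the right, and let $G_i=P'_iP_i^{-1}$.

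The translation by $|G_i|$ maps the segment $I_i=[\,|P_i|,|P_iX_i|\,)$ onto $I'_i=[\,|P'_i|,|P'_iX_i|\,)$. Its real part is $\omega_i$. We call these partial maps and their inverses *shifts*.

*Tails.* A *block* is a word $f\in D$ with $\sigma_f=\sigma_e$. For instance, $g^m$ is a block for every $g\in D$. A *right tail* is a right-infinite word, given with a factorisation into blocks in which every block occurs infinitely often. *Left tails* are symmetric.

A tail has every finite word as a factor, so it is not ultimately periodic. There are continuum many right tails, as one can choose infinitely often between two different blocks of equal length. Each shares an infinite suffix with only countably many others. We can therefore fix continuum many right tails, no two of which share an infinite suffix. We do the same on the left, and use only these tails from now on.

Give each variable $x_i$ a right tail $R_i$ and a left tail $L_i$, all distinct except that $R_1=R_{\pi(1)}$ and $L_d=L_{\pi(d)}$. Give each two-sided leaf a left and a right tail of its own.

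*The solution.* We define a $\Lambda$-word $W$ of length $|Z|$. An *anchor* is a position at which a block of a tail begins or ends. Each anchor $p$ gets a *potential* $\Psi(p)\in\tilde\Gamma$ of length $p$. Passing over a block $f$ multiplies the potential by $[f]$ on the right. So the position of a tail and all its potentials are determined by the potential at its finite end. We first fill the following galaxies.

- Galaxy $0$ contains $R_1$, starting with potential $\iota$. Galaxy $\lambda$ contains $L_d$, ending with potential $Z$.
- Galaxy $\alpha_j$ contains $L_ju_jR_{j+1}$. The potentials before and after $u_j$ are $P_jX_j$ and $P_{j+1}$.
- Galaxy $\beta_j$ contains $L_{\pi(j)}v_jR_{\pi(j+1)}$. The potentials before and after $v_j$ are $P'_{\pi(j)}X_{\pi(j)}$ and $P'_{\pi(j+1)}$.
- One chosen galaxy $r$ on each two-sided leaf contains the two tails of that leaf, meeting with potential $\zeta^{(r/|\zeta|,\,0)}$.

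Each leaf is a path with exactly one filled galaxy. We copy its letters and anchors along the leaf so that
$$W(p+|G_i|)=W(p),\qquad\Psi(p+|G_i|)=G_i\Psi(p) \tag{3}$$
for all positions, respectively anchors, $p$ in the inner galaxies of $I_i$.

Property (3) also holds in the first and last galaxy of $I_i$. Indeed, $I_i$ and $I'_i$ both start with $R_i$, with potentials $P_i$ and $G_iP_i$. Both end with $L_i$, with potentials $P_iX_i$ and $G_iP_iX_i$. Thus $I_i$ and $I'_i$ carry the same word. With this word as the value of $x_i$, both sides of (2) equal $W$.

### 5.3 The Model

We assign a profile to every segment $[p,q)$ of $W$. A finite segment gets the profile of its word. Otherwise, choose an anchor $p'\ge p$ in the right tail of the galaxy of $p$ and an anchor $q'\le q$ in the left tail of the galaxy of $q$. The profile is
$$\bigl[W[p,p')\bigr]\cdot\Psi(p')^{-1}\Psi(q')\cdot\bigl[W[q',q)\bigr]. \tag{4}$$

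**Lemma 3.**

1. *The profile of a segment is well defined, is realisable, and has the length of the segment. Profiles of adjacent segments multiply.*
2. *Segments that carry the same word have the same profile.*
3. *If two segments of equal length carry different words, then there is a first position at which they differ.*

The proof is in Appendix B.

Let $M$ be the monoid of all finite concatenations of factors of $W$. It contains $\Sigma^*$ and is closed under taking factors. The profile $(\sigma_y,\kappa_y)$ of $y\in M$ is the product of the profiles of its segments. Two decompositions of $y$ have a common refinement, so this is a well-defined morphism by Lemma 3. Its values are realisable by transfer.

We interpret strings in $M$, integers in $\Lambda$, and memberships and counts through profiles. Axioms (A1)–(A3) hold in every factor-closed monoid of $\Lambda$-words. For (A5), cut the two words into segments at the same positions and apply Lemma 3(3) to the first pair that differs. Axiom (A4) follows from the next lemma, proved in Appendix C.

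**Lemma 4.** *For every $y\in M$ there is $w\in\Sigma^*$ such that each factorisation $w=w_1w_2$ is matched by a factorisation $y=y_1y_2$ with $\sigma_{y_1}=\sigma_{w_1}$ and $\sigma_{y_2}=\sigma_{w_2}$.*

### 5.4 Any $k$ Words Behave like Ordinary Words

The following lemma is the heart of the proof.

**Lemma 5 (Local freeness).** *Let $N\subseteq M$ be the submonoid generated by $\Sigma$ and $y_1,\dots,y_k$. Mark finitely many positions in the $y_j$. Then there are a finite set $C$ of new letters and morphisms*
$$\varphi:N\to(\Sigma\cup C)^*,\qquad h:(\Sigma\cup C)^*\to M,$$
*both fixing $\Sigma$, such that $h(\varphi(y))=y$ for all $y\in N$. Every marked position of $y_j$ comes from a letter of $\Sigma$ in $\varphi(y_j)$.*

*Proof.* We may discard the finite $y_j$, as they lie in $\Sigma^*$. Let $V$ be the $\mathbb Q$-span of the numbers $\operatorname{re}|y_j|$. Let $U$ be the union of $V$ and of the cosets $\operatorname{re}p+V$ for the marked positions $p$.

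In an infinite word of $M$, each galaxy except the last eventually agrees with a unique right tail. Each galaxy except the first initially agrees with a unique left tail. We call these the tails of the galaxy. Let $\Theta$ be the finite set of tails of the first, last, and marked galaxies of the $y_j$.

Call a galaxy $r$ of an infinite $y\in N$ *special* if $r\in U$ and one of its tails is in $\Theta$. This depends only on the $\Lambda$-word $y$. We need two facts.

(i) *The word $y$ has finitely many special galaxies.* It consists of finitely many segments of $W$. With finitely many exceptions, its special galaxies are therefore copies of galaxies of $W$ that lie on finitely many leaves and in finitely many cosets of $V$. By Lemma 2, a leaf meets a coset of $V$ in a finite set.

(ii) *Let $y=y'y_jy''$ with $y',y''\in N$. The first and last galaxy of this occurrence of $y_j$ are special in $y$. An inner galaxy of the occurrence is special in $y$ iff it is special in $y_j$.* This holds because $\operatorname{re}|y'|$ and $\operatorname{re}|y_j|$ lie in $V$, and $U+V=U$.

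A *gap* of $y$ is a pair $r<r'$ of consecutive special galaxies. A factor *spans* the gap if it starts in galaxy $r$ and ends in galaxy $r'$. Call two infinite words equivalent if deleting finite prefixes and suffixes makes them equal. This is an equivalence relation, and all factors spanning a gap lie in one class, the class of the gap.

For each class of a gap of $y_1,\dots,y_k$, choose one word, its *core*, that has a spanning occurrence in every such gap. This is possible because there are finitely many gaps by (i). A core spans a gap in at most one way. Two occurrences would differ by a nonzero integer offset, and this would make a tail ultimately periodic. Shorten the cores by finitely many letters at both ends until their occurrences in each $y_j$ are disjoint and avoid the marked positions. The latter is possible because marked galaxies are special.

Let $C$ have one letter for each core, and let $h$ map the letter to the core. By (ii), every gap of $y\in N$ is a gap of an occurrence of some $y_j$. It is therefore spanned by the core of its class, in exactly one way. Replace all these occurrences by their letters. Each remaining stretch lies within one galaxy and is finite, so we obtain a word $\varphi(y)\in(\Sigma\cup C)^*$ with $h(\varphi(y))=y$. For finite $y$, put $\varphi(y)=y$.

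The definition of $\varphi(y)$ uses only the $\Lambda$-word $y$. By (ii), it can also be evaluated factor by factor on any factorisation of $y$ into generators. Hence $\varphi$ is a morphism. ∎

*Proof of Theorem 4.* It remains to verify (A6) and (A7).

For (A7), let $S(y_1,\dots,y_k)$ hold in $M$. Since $\varphi$ is an injective morphism, $S$ holds for the words $\varphi(y_j)$. The axiom is valid over $\Sigma\cup C$, so $S'$ has witnesses there. As $S'$ is negation-free, $h$ maps them to witnesses in $M$.

For (A6), suppose that a covered constraint $\psi$ is false in the model at strings $y_1,\dots,y_k$ and integers $\bar n$. We show that $\psi$ is not valid.

For each equation $s=t$ of $\psi$ whose sides have equal length but different values, choose a position at which they differ. On each side, if this position falls into an occurrence of some $y_j$, mark it in $y_j$. Apply Lemma 5. For each such equation,
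$$\varphi(s)=s'as'',\qquad\varphi(t)=t'bt'',\qquad|h(s')|=|h(t')|, \tag{5}$$
where $a,b$ are different letters of $\Sigma$.

Keep the state maps $\sigma_{h(c)}$ for $c\in C$ fixed, and regard the counts $\kappa_{h(c)}$ and the integers $\bar n$ as unknowns. All lengths and counts in $\psi$ and (5) are affine functions of these unknowns with integer coefficients. The following requirements thus form a Presburger formula:

- the profile of each $c\in C$ is realisable;
- each arithmetic part of $\psi$ has the truth value that it has in the model;
- sides of equations that have different lengths in the model have different lengths;
- the length equalities in (5) hold.

The formula is satisfied in $\Lambda$, and hence in $\mathbb Z$. Choose ordinary words with the resulting profiles and substitute them for the letters of $C$ in the $\varphi(y_j)$.

True equations stay true because $\varphi$ is a morphism. False equations stay false by their lengths or by (5). Memberships depend only on the state maps, and the arithmetic parts keep their truth values by construction. So $\psi$ is false for some ordinary words and integers. ∎

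## 6 Related Work

The closest result is that of Hague, Jeż, Lin, Markgraf, and Rümmer [3]. They give unsatisfiable constraints with concatenation and regular memberships that cannot be refuted by regular propagation, case splits, and Nielsen's transformation. Theorem 2 needs only one equation and no memberships. Its calculus also contains length arithmetic, Parikh images of all deterministic automata, reasoning about disequations, and all lemmas of any fixed width. We know of no earlier lower bound on this notion of width.

Stabilisation was introduced in [1] and extended to lengths in [2]. Calculi based on splitting appear in [4,5]. Przybocki and Barrett [14] study termination of Nielsen transformations under length constraints. Eisenhofer et al. [6] add Parikh images of fixed patterns, which are transition counts in our sense, and symbolic powers, which our signature does not contain. Our theorems concern derivations, and we do not claim that every feature of a particular tool can be simulated by them.

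Recent preprints show that word equations with length constraints are undecidable [15]. This rules out complete effective calculi for inputs *with* length constraints. It does not decide whether length reasoning suffices for pure equations, where satisfiability is decidable. Our lower bounds also hold for non-computable sets of lemmas.

Several ideas in the proof come from other fields. Proving underivability by solving an equation in a nonstandard model follows Shepherdson's work on arithmetic [16]. Words indexed by ordered abelian groups are used by Myasnikov, Remeslennikov, and Serbin [17]. The geometry of $W$ is that of surface groups acting on $\mathbb R$-trees [18]. Lemma 5 is a monoid counterpart of the fact that finitely generated subgroups of infinite index act discretely on indecomposable trees [19]. The limit in Lemma 2 is a contraction of the Sah–Arnoux–Fathi invariant [20]. Lemma 1 adapts the classical group structure of the minimal ideal of a finite semigroup.

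## 7 Conclusion and Future Work

We have shown that splitting, regular constraints, lengths, Parikh images, and lemmas of bounded width do not suffice to refute word equations. The failure occurs already for a single equation in which each variable appears once on each side, and the required width can equal the number of variables.

Since the hard equations are quadratic, a natural next question is whether the calculus becomes complete when it may also invoke loop detection on quadratic subsystems of any size. It is also open whether induction over quantifier-free constraints is enough to refute (1).

## A Proof of Lemma 1

Choose a nonempty word $e$ for which $Q_0=Q\sigma_e$ is as small as possible. Passing to a power, assume that $\sigma_e$ is idempotent. Put $\rho(q)=\kappa_e(q)-\kappa_e(q\sigma_e)$, which is zero on $Q_0$. Let $H$ be the set of all $(\sigma,\kappa)\in\mathcal P(\mathbb Z)$ such that $\sigma=\sigma_e\sigma$ permutes $Q_0$ and
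$$\kappa(q)=\kappa(q\sigma_e)+\rho(q)\quad\text{for all }q.$$
The set $H$ is closed under products. Restriction to $Q_0$ identifies it with the subgroup of $\mathbb Z^{Q\times\Sigma}\wr\mathrm{Sym}(Q_0)$ whose elements have the same length from all states. So $H$ is a group with identity $\iota=(\sigma_e,\rho)$.

For $w\in D$, the map $\sigma_w$ permutes $Q_0$ by minimality. The condition on $\kappa_w$ holds because $w$ starts with $e$. Thus the semigroup $B=[D]$ lies in $H$. Let $\Gamma$ be the subgroup that it generates. Item 1 follows from $\iota[u]\iota=[e]^{-1}[eue][e]^{-1}$.

The elements of $\Gamma$ with state map $\sigma_e$ form a finitely generated abelian normal subgroup $\Gamma_1$ of finite index $m$. The formula in item 3 holds for every element of $\Gamma_1$, by the multiplication rule. The semigroup $B$ maps onto the finite group $\Gamma/\Gamma_1$, so there is a set $F\subseteq B$ of coset representatives.

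By Schreier's lemma, $\Gamma_1$ is generated by elements
$$g\beta g'^{-1}=(g\beta g'^{\,m-1})(g'^{\,m})^{-1}$$
with $g,g'\in F$ and $\beta\in B$. Hence it is generated by finitely many elements of $B\cap\Gamma_1$. Let $\eta$ be their product.

Call $\theta\in\Gamma_1$ *dominant* if, for every $\gamma\in\Gamma_1$, we have $\gamma\theta^n\in B$ for all large $n$. The element $\eta$ is dominant, since all exponents of the generators in $\gamma\eta^n$ eventually become positive. For $g\in F$, the conjugate $g\eta g^{-1}$ is dominant, because
$$\gamma(g\eta g^{-1})^n=g\,(\gamma'\eta^n)\,g^{m-1},\qquad\text{where }\gamma'=g^{-1}\gamma g^{1-m}\in\Gamma_1 .$$
Products of dominant elements are dominant. So $\zeta=\prod_{g\in F}g\eta g^{-1}$ is dominant. It is central, because conjugation permutes its factors. Item 2 follows from $\Gamma=F\Gamma_1$. ∎

## B Proof of Lemma 3

*Item 1.* Moving $p'$ over a block $f$ inserts $[f][f]^{-1}=\iota$ in front of an element of $\tilde\Gamma$ in (4), which changes nothing. The same holds for $q'$. The length is correct because $|\Psi(p')|=p'$ and $|\Psi(q')|=q'$. All three factors are realisable, and so is their product by transfer.

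Let $s$ be an anchor in the left tail of a galaxy and $s'$ an anchor in its right tail. By construction,
$$\Psi(s)^{-1}\Psi(s')=\iota\,\bigl[W[s,s')\bigr]\,\iota .$$
This gives multiplicativity for two infinite segments. If one of the segments is finite, multiplicativity is immediate from (4).

Call two segments *parallel* if a finite composition of shifts maps one onto the other. By (3), parallel segments have the same word and the same profile.

*Claim.* Suppose that $W(p+n)=W(q+n)$ for all $n\in\mathbb N$. Then $[p+n,p+\delta)$ and $[q+n,q+\delta)$ are parallel for some $n\in\mathbb N$ and some $\delta$ with $\operatorname{re}\delta>0$. The symmetric statement holds to the left.

*Proof of the claim.* The galaxies of $p$ and $q$ have the same right tail $R$. Any two copies of $R$ in $W$ are connected by finitely many shifts:

- Copies on one leaf are connected along that leaf.
- For $i\notin\{1,\pi(1)\}$, the tail $R_i$ occurs on two leaves. The shift $I_i\to I'_i$ connects them.
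- The tail $R_1=R_{\pi(1)}$ occurs on two leaves and in galaxy $0$. The shifts of $I_{\pi(1)}$ and $I_1$ connect them through galaxy $0$.

The composition of these shifts is a translation that maps one copy of $R$ to the other. It is the translation by $q-p$, since $R$ is not ultimately periodic. Its domain is a segment that contains a whole right tail, so it extends into later galaxies. This proves the claim.

*Item 2.* Let $[p,p+\ell)$ and $[q,q+\ell)$ carry the same word. By the claim, every $r\in[0,\operatorname{re}\ell]$ has a neighbourhood over which the two segments consist of parallel left parts, equal finite middle parts, and parallel right parts. At the two ends of the interval, one of the outer parts is absent. Corresponding subsegments over this neighbourhood have equal profiles. By compactness of $[0,\operatorname{re}\ell]$, the two segments can be cut into finitely many pairs of such subsegments. Item 1 completes the proof.

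*Item 3.* Let the words on $[p,p+\ell)$ and $[q,q+\ell)$ differ. Let $r$ be the infimum of the real parts of the offsets at which they differ.

We first show that the mismatches in galaxy $r$ are bounded from below within that galaxy. This is clear if $r=0$, so let $r>0$. For all but countably many $s\in(0,r)$, galaxy $\operatorname{re}p+s$ of $W$ lies on a two-sided leaf. Galaxy $\operatorname{re}q+s$ carries the same word, so it lies on the same leaf. Apply Lemma 2 to the span of $\operatorname{re}(q-p)$. It shows that the two galaxies are connected by at most $n_0$ shifts, with $n_0$ independent of $s$. As in the claim, the composition of these shifts is the translation by $q-p$.

There are finitely many compositions of at most $n_0$ shifts, so one of them works for values of $s$ arbitrarily close to $r$. Its domain is a segment, and therefore contains all sufficiently early positions of galaxy $\operatorname{re}p+r$. There is no mismatch at these positions, which gives the lower bound.

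If galaxy $r$ contained no mismatch, then $r<\operatorname{re}\ell$, and the claim would extend the agreement beyond $r$. This contradicts the choice of $r$. So galaxy $r$ contains a least mismatch, and it is the first one. ∎

## C Proof of Lemma 4

The property holds for finite words and is preserved by concatenation. We may therefore assume that $y$ is an infinite segment of $W$ from an anchor in a right tail to an anchor in a left tail. Its profile lies in $\tilde\Gamma$. Choose $g\in D$ with $\sigma_g=\sigma_y$. Let $f$ and $f'$ be the first and last block of $y$, and put $w=fgf'$.

We have $y=fy'$ with $\sigma_{y'}=\sigma_g=\sigma_{gf'}$. So a cut of $w$ inside $f$ is matched by the same cut of $y$. Cuts inside $f'$ are symmetric.

It remains to consider a cut $g=g_1g_2$. The block $g^{2m}$ occurs infinitely often in the tail with which $y$ starts. Hence $y=f''gy''$, where $f''$ is a nonempty product of blocks and $y''$ is $g^{2m-1}$ followed by a segment between anchors. The profile of $y''$ lies in $\tilde\Gamma$. In the group of state maps we have $\sigma_g=\sigma_g\sigma_{y''}$, so $\sigma_{y''}=\sigma_e$. The factorisation $y=(f''g_1)(g_2y'')$ thus matches $w=(fg_1)(g_2f')$. ∎

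## D Proof of Theorem 3

If $\nu$ solves $\Phi$, then setting every $x_i$ to $\nu(s)$ solves $\Phi_d$. Conversely, take a solution $\nu$ of $\Phi_d$ and cut both sides at all letters $\#$. The $x_i$ contribute the same multiset of pieces to both sides. The remaining pieces are $\nu(s)$ and $\nu(t)$, so these are equal.

Suppose that, for some $\mathcal A$, no assignment satisfying the regular constraints gives $[s]=[t]$. Let $\mathcal A'$ have the maps $Q\to Q$ as states. It composes with $\sigma_a$ on reading $a\in\Sigma$, and returns to the identity on reading $\#$. For $u\in\Sigma^*$, the transition counts of its run on $u\#$ from the identity determine $[u]$.

Append $\#$ to both sides of the equation of $\Phi_d$ and equate the counts of $\mathcal A'$ from the identity. The contributions of the $x_i\#$ cancel, so these equalities force $[s]=[t]$. Together with the regular constraints, they form an unsatisfiable constraint without word equations. By Proposition 1, $\Phi_d$ has a refutation of width 2.

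Conversely, suppose that $\Phi_d$ has a refutation of width $k$, covered by $\mathcal A$. Assume that some $\nu$ satisfies the regular constraints and has $[\nu(s)]=[\nu(t)]$. Substituting $\nu$ turns the equation of $\Phi_d$ into an exchange equation, whose rank is $d$ as in Theorem 2. It has the following solution in $\Gamma$:
$$x_1=x_2=\iota,\qquad x_i=\overline{\#}^{\,-1}\quad(i\ge3).$$
By Theorem 4, $\Phi_d$ holds in a model of the axioms used by the refutation, a contradiction. So the restriction of $\mathcal A$ to $\Sigma$ is the required automaton. ∎
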